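# Secure Databases: Guaranteed Compromise by Medians of Fixed Overlap Takes $k^{5/3+o(1)}$ Queries

Claude

*Autonomous unpublished manuscript*

A user who knows no values in advance asks for medians of $k$-element subsets of a database of distinct numbers. No two subsets may share more than a fixed number $r\ge1$ of elements. We show that, in a sufficiently large database, the number of queries needed to be certain of determining some entry is $k^{5/3+o(1)}$. The upper bound uses a fixed list of queries, and the lower bound holds for adaptive users. For $r=1$, the smallest database that can be compromised with certainty has $(1+o(1))k^2$ elements.

Key Words and Phrases: statistical database, compromise, median, overlap control, adversary, discrepancy

## 1. INTRODUCTION

A statistical database is meant to release facts about groups while withholding facts about individuals. The simplest attacks on it compare the answers for two nearly identical groups. A natural defense is therefore to refuse any query that has much in common with an earlier one.

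Dobkin, Jones, and Lipton [3] analyzed this defense for sums of $k$ elements. For fixed overlap they showed that the number of queries needed for compromise is of order $k$, and Reiss [9] continued this study. They also showed that, with no restriction on overlap, about $3k/2$ medians compromise every database of at least $k+2$ distinct values.

For medians with overlap one, DeMillo, Dobkin, and Lipton [2] showed that $O(k^2)$ queries suffice. Their attack succeeds even if the database lies by returning an arbitrary value from the queried set. It thus makes no use of the fact that an answer is a median.

*Example.* Nine employees are identified with the points of the affine plane of order three, and a user may ask for the median salary on any of the twelve lines. Among any ten answers two are equal. Since the salaries are distinct, this answer is the salary of the one employee on both lines. But a true median is never the lowest or the highest salary, so eight queries are enough if the database is truthful.

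We ask how much truthfulness costs a database when $k$ is large. It turns out to change the exponent. A truthful database of about $k^2$ elements is always compromised by $O(k^{5/3})$ queries of overlap one, whereas a lying one can withstand $k(k-1)$. Our main result is that $5/3$ is the correct exponent for every fixed overlap, even if the user chooses each query after seeing the previous answers.

We know of no earlier subquadratic upper bound or superlinear lower bound for this problem. One qualification is needed. Median queries were also studied by Reiss [8], whose chapter we have not been able to consult. We recall bounds linear in $k$ being quoted from that period for overlap one, but not their hypotheses. Theorem 1 below shows that no linear upper bound holds for guaranteed compromise as defined here.

The lower bound rests on a connection between the two statistics of [3]. If a list of answers is close to the *sums* of a suitably bounded database, and is not crowded into any short interval, then it gives the exact *medians* of another database. Several of our tools are borrowed. A random walk that freezes coordinates is used in discrepancy theory by Lovett and Meka [7]. Controlling a Gram matrix through its Frobenius norm is the method used for design matrices in [1]. Sampling a zonotope by symmetrization and contraction follows Talagrand [10].

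## 2. BASIC CONCEPTS

*Definition.* A *database* assigns distinct real values to the elements $1,\dots,n$. Let $k$ be odd. A *query* is a set of $k$ elements, and its *answer* is the median of their values. A sequence of queries $Q_1,Q_2,\dots$ is *allowed* if $|Q_i\cap Q_j|\le r$ for $i\ne j$.

*Definition.* Queries and their answers *compromise* a database if some element has the same value in every database that gives those answers. A *strategy* chooses each query as a function of the earlier answers, keeping the sequence allowed. Let $M(n,k,r)$ be the least number of queries within which some strategy compromises every database of $n$ elements. If there is no such strategy, $M(n,k,r)=\infty$.

This is the quantity $M(n,k)$ of [3] with the overlap restriction added. It measures the cost of certainty: a lucky user may receive two equal answers at once.

For the lower bound we fix $r\ge1$ and $0<\varepsilon<1/6$, and put
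$$t=\lfloor k^{5/3-\varepsilon}\rfloor,\qquad K=2\lceil k^{\varepsilon/4}\rceil,\qquad \Lambda=K^2 .$$
Asymptotic notation refers to $k\to\infty$. Estimates may depend on $r$ and $\varepsilon$ but are uniform in everything else, including $n$. We write $|w|$ for the Euclidean length of a vector and $\preceq$ for the positive semidefinite order.

*Definition.* Proposed answers $\theta_1,\dots,\theta_m$ to an allowed sequence of $m\le t$ queries are *plausible* if they are distinct nonintegers and satisfy two conditions.

(A) There are numbers $\beta_y\in[-1/10,1/10]$ such that $\bigl|\theta_i-\sum_{y\in Q_i}\beta_y\bigr|\le2$ for every $i$.

(B) Every closed interval of length $\Lambda$ contains at most $k/(2r)$ of the $\theta_i$.

## 3. BOUNDS FOR A PARTICULAR MODEL: MEDIANS WITH FIXED OVERLAP

We treat the lower bound first.

**THEOREM 1.** *For fixed $r\ge 1$ and $\varepsilon>0$, all sufficiently large odd $k$, and every $n$,*
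$$M(n,k,r)>k^{5/3-\varepsilon}.$$

The proof uses two propositions, established in Sections 4 and 5. Both assume that $k$ is sufficiently large.

**PROPOSITION 1.** *Against any strategy asking at most $t$ queries, an adversary can reply so that the resulting answers are plausible.*

**PROPOSITION 2.** *Plausible answers are the true answers of some database, and they do not compromise it.*

PROOF OF THEOREM 1. We may assume $\varepsilon<1/6$. Take a strategy that asks at most $t$ queries, and let it stop if it ever receives answers that fit no database. Proposition 1 gives a play with plausible answers. Proposition 2 gives a database on which this play occurs and fails to compromise. ∎

When $n$ is small, the user runs out of allowed queries before reaching this bound.

**COROLLARY.** *For fixed $r\ge1$ and $\varepsilon>0$ and sufficiently large odd $k$, if $n\le k^2/r-k^{4/3+\varepsilon}$ then $M(n,k,r)=\infty$.*

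PROOF. We use Johnson's inequality [5]. Suppose that $m$ allowed queries cover $p$ elements, with element $y$ covered $d_y$ times. Then $(mk)^2/p\le\sum d_y^2\le mk+m(m-1)r$, so
$$p\ge \frac{mk^2}{k+(m-1)r}.\tag{1}$$
As $p\le n$, we get $m\le nk/(k^2-nr)\le k^{5/3-\varepsilon}$. Theorem 1 now applies. ∎

The next theorem matches the exponent in Theorem 1 for every fixed $r$, and matches the Corollary asymptotically for $r=1$.

**THEOREM 2.** *Let $q=(1+o(1))k$ be the least prime with $q\ge k$. For large odd $k$, $n\ge kq$, and every $r\ge1$,*
$$M(n,k,r)\le(16^{1/3}+o(1))\,k^{5/3}.$$
*The queries can be chosen in advance.*

PROOF. Identify $kq$ elements with the points of $k$ vertical lines in the plane $\mathbb F_q^2$. Each of the $q^2$ nonvertical lines gives a query, and two such queries share at most one element.

A random nonvertical line has pairwise independent uniform heights on the $k$ vertical lines. So for any set $Y$ of our points, $|L\cap Y|$ has mean $|Y|/q$ and variance at most $k/4$. This gives the standard estimate (compare [4])
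$$\sum_{L}\bigl(|L\cap Y|-|Y|/q\bigr)^2\le q^2k/4.\tag{2}$$

Let $d$ be the least multiple of 4 with $d^3\ge16qk$. For large $k$ we have $d\le q$. Ask for the medians of all $m=dq$ lines having one of $d$ fixed slopes. Two equal answers identify the value of the element common to the two lines, so suppose that all answers differ.

Consider the set of points whose values are at most the $(m/4)$th smallest answer, and the set of points whose values are at least the $(m/4)$th largest. These sets are disjoint, and they omit the $m/2$ points that supply the middle answers. Hence one of them, $Y$, satisfies $|Y|/q\le k/2-d/4$. Yet $m/4$ of the queries have more than half their elements in $Y$. The left side of (2) therefore exceeds
$$\frac{dq}{4}\cdot\frac{d^2}{16}\ge\frac{q^2k}{4},$$
a contradiction. ∎

Truthfulness is essential here. By (1), any $m$ allowed queries with $1\le m\le k(k-1)/r$ cover more than $m$ elements. By Hall's theorem, such a family has distinct representatives avoiding any prescribed element. A database permitted to return any value in the query can therefore give $\lfloor k(k-1)/r\rfloor$ distinct answers without being compromised.

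## 4. THE ADVERSARY: CHOOSING THE ANSWERS

In this section we prove Proposition 1. The adversary keeps a fictitious database of small numbers and reports approximately its sums. Before each reply it makes a random change that preserves the earlier replies.

Work in $\mathbb R^{n+t}$, with orthonormal basis vectors $e_y$ for the elements and $f_i$ for the queries. Put
$$a_i=f_i+\sum_{y\in Q_i}e_y,\qquad \kappa=k^{1/6},\qquad \delta=\frac{4r\sqrt t}{k}=O(k^{-1/6-\varepsilon/2}).$$
The adversary maintains a vector $z$, initially zero, and a set of *marked* elements, initially empty. A query that has been asked is *retired* once more than $k/4$ of its elements are marked. An element is *frozen* if it is marked or belongs to a retired query.

On receiving $Q_i$, the adversary proceeds as follows.

1. Let $u$ be the component of $a_i$ orthogonal to the span of $a_1,\dots,a_{i-1}$ and the vectors $e_y$ with $y$ frozen.
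2. If $Q_i$ is not retired and some element $y$ has $|\langle u,e_y\rangle|>|u|/(20\kappa)$, mark $y$ and return to step 1.
3. If $Q_i$ is not retired, make a *move*. Put $u_i=u$, draw $\xi_i$ uniformly from $[-1,1]$, and add $\kappa\xi_i u_i/|u_i|$ to $z$. Then mark every $y$ with $|\langle z,e_y\rangle|\ge1/20$.
4. Put $h_i=\langle a_i,z\rangle$ and answer $\theta_i=\lfloor h_i\rfloor+i/(t+1)$.

The answers are distinct nonintegers. We show that (A) and (B) hold with probability $1-o(1)$.

*Few elements are frozen.* The vectors $u_i$ are mutually orthogonal, so $|z|^2\le\kappa^2t$. Frozen coordinates never change. Thus step 3 marks at most $400\kappa^2t$ elements in all.

In step 1 we always have $1\le|u|^2\le k+1$, since $\langle u,f_i\rangle=1$. Marking $y$ in step 2 replaces $u$ by its projection on a subspace orthogonal to $e_y$. This multiplies $|u|^2$ by at most $1-1/(400\kappa^2)$. So step 2 marks at most $400\kappa^2\ln(k+1)$ elements per query. The total number of marked elements is therefore $O(\kappa^2t\log k)=o(k^2)$.

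Any $p\le k/(4r)$ retired queries together contain at least $pk/4-rp^2/2\ge pk/8$ marked elements. Hence only $o(k)$ queries ever retire. It follows that an unretired query has at most $k/4+o(k)\le k/2$ frozen elements.

*A basic inequality.* At any moment, let $a_l'$ be $a_l$ with its frozen coordinates set to zero. Let $w=\sum c_la_l'$, summed over the queries asked so far. We claim that
$$|c_j|\le\delta|w|\quad\text{whenever $Q_j$ is unretired.}\tag{3}$$
Add the coordinates of $w$ over the elements of $Q_j$. In this sum $c_j$ has coefficient at least $k/2$, and every other $c_l$ has coefficient between $0$ and $r$. Since $c_l=\langle w,f_l\rangle$,
$$\tfrac k2|c_j|\le\sqrt k\,|w|+r\sqrt t\,|w|\le2r\sqrt t\,|w|,$$
which is (3). In particular every move has $|u_i|\ge1/\delta$, because $u_i$ has the form $w$ with $c_i=1$.

*Condition (A).* Let $\beta_y=\langle z,e_y\rangle$ and $\eta_j=\langle z,f_j\rangle$ at the end of play. A move changes an element's coordinate by at most $1/20$, so $|\beta_y|\le1/10$. Moves made after answering $Q_j$ are orthogonal to $a_j$, so
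$$h_j=\eta_j+\sum_{y\in Q_j}\beta_y .$$
It suffices to show that $|\eta_j|\le1$ for all $j$.

The coordinate $f_j$ changes only when $Q_j$ has been asked and is unretired, since after retirement $f_j=a_j'$ lies in the span used in later moves. Consider the last move made during this period, if there is one. All directions used up to then lie in the span of the current vectors $a_l'$ and the frozen $e_y$. By (3), the projection of $f_j$ on this span has length at most $\delta$. Bessel's inequality gives
$$\sum_i\langle f_j,u_i/|u_i|\rangle^2\le\delta^2$$
on every play.

For real $\lambda$, conditioning on one move at a time shows that
$$\exp\Bigl(\lambda\eta_j-\tfrac12\lambda^2\kappa^2\sum_i\langle f_j,u_i/|u_i|\rangle^2\Bigr)$$
has expectation at most 1. Therefore
$$\Pr(|\eta_j|>1)\le2\exp\bigl(-1/(2\kappa^2\delta^2)\bigr)=\exp(-\Omega(k^\varepsilon)).$$
A union bound proves (A).

*Condition (B).* We first show that most $u_i$ are long. Take the vectors $a_i'$ at the end of play, and let $\pi_i$ be the distance of $a_i'$ from the span of its predecessors. Setting further coordinates to zero cannot increase a distance, so $|u_i|\ge\pi_i$ for every move.

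Let $H$ be the Gram matrix of the unit vectors $a_i'/|a_i'|$. Its off-diagonal entries lie in $[0,2r/k]$, and they vanish if either query is retired. Its eigenvalues $\lambda$ are at least $1/(k+1)$, because of the coordinates $f_i$. They satisfy
$$\sum(\lambda-1)=0,\qquad \sum(\lambda-1)^2\le4r^2t^2/k^2 .$$
For $\lambda\ge1/(k+1)$ we have $\ln\lambda\ge(\lambda-1)-4\ln(k+1)(\lambda-1)^2$. Thus
$$\sum_i\ln\frac{\pi_i^2}{|a_i'|^2}=\ln\det H\ge-O\bigl((t/k)^2\log k\bigr).$$
Every term on the left is nonpositive, and $|a_i'|^2\ge k/2$ except for $o(k)$ retired queries. As $(t/k)^2\ge k$, all but $O((t/k)^2\log k)$ moves have $|u_i|\ge\sqrt k/2$. The remaining moves have $|u_i|\ge1/\delta$. On every play, then,
$$\sum_{\text{moves}}\frac1{|u_i|}\le\frac{2t}{\sqrt k}+O\bigl(\delta(t/k)^2\log k\bigr)=O(k^{7/6-\varepsilon}).\tag{4}$$

Fix an interval of length $\Lambda+3$ with integer endpoints. Given the past, a move makes $h_i$ uniform on an interval of length $2\kappa|u_i|$. So $h_i$ falls in the fixed interval with conditional probability $p_i\le(\Lambda+3)/(2\kappa|u_i|)$. By (4), $\sum p_i=O(k^{1-\varepsilon/2})$ on every play.

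Let $F$ count the moves that fall in the interval. Then $2^F\exp(-\sum p_i)$ has expectation at most 1, and so
$$\Pr\bigl(F\ge k/(4r)\bigr)\le 2^{-k/(4r)}e^{o(k)} .$$
When (A) holds, only $O(k)$ such intervals need be considered. Only $o(k)$ queries are answered without a move, and $|\theta_i-h_i|<1$. This proves (B), and with it Proposition 1. ∎

## 5. THE ADVERSARY: CONSTRUCTING THE DATABASE

In this section we prove Proposition 2. Using (A), we can choose random values so that $k/2$ elements of $Q_i$ lie below $\theta_i$, up to an error of order $\sqrt k$. These errors must be removed exactly. We shall correct them by moving elements across successively shorter intervals, which by (B) involve successively fewer queries.

The first lemma describes one round of correction. Its implied constants depend only on $r$.

**LEMMA 1.** *Let $V\ge s\ge1$, and let $A$ be the $m\times n$ incidence matrix of $m\le sk$ allowed queries. Let $G\succeq0$ have diagonal entries at most $k$ and off-diagonal entries of absolute value at most $r$. Let $N$ be a centered random vector in $\mathbb R^m$ with*
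$$\operatorname{Cov}N\preceq kI+G,\qquad \operatorname{Var}N_i\le V\ \text{ for all } i .$$
*Then $N=AD+N^*$, where $D$ and $N^*$ are linear functions of $N$ satisfying, for all $y$ and $i$,*
$$\operatorname{Var}D_y=O(sV/k^2),\qquad \operatorname{Var}N_i^*=O(s),\qquad \operatorname{Cov}N^*\preceq O(1)(kI+G).$$

PROOF. Let $P$ be the orthogonal projection on the eigenspaces of $G$ with eigenvalue greater than $2k$. Then
$$\operatorname{Cov}(PN)\preceq\tfrac32PGP\preceq\tfrac32G .$$
Let $R_i$ be row $i$ of $G$ with its diagonal entry set to zero. A unit eigenvector $x$ with eigenvalue $\lambda>2k$ satisfies $(\lambda-G_{ii})x_i=\langle R_i,x\rangle$. Hence $\lambda x_i^2\le2\langle R_i,x\rangle^2/k$. Summing over an orthonormal basis of these eigenvectors gives
$$(PGP)_{ii}\le2|R_i|^2/k\le2r^2s .$$
Thus $PN$ meets the requirements on $N^*$. The vector $N'=N-PN$ has covariance $\preceq3kI$ and coordinate variances $O(V)$.

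Let $\mathcal C$ be the compact convex set of $n\times m$ matrices $c$ such that $0\le c_{yi}\le2/k$, $c_{yi}=0$ for $y\notin Q_i$, and $\sum_yc_{yi}=1$. For $c\in\mathcal C$ write $Ac=I+E$. The matrix $E$ has zero diagonal and entries in $[0,2r/k]$. Put
$$T=(I+E^{\mathsf T}E)^{-1},\qquad D=cTN' .$$
Then
$$N^*=N-AD=PN+(I-T)N'-ETN' .$$
The matrices $I-T$ and $ET$ have operator norm at most 1. Moreover,
$$(I-T)^2\preceq E^{\mathsf T}E,\qquad (ET)(ET)^{\mathsf T}\preceq EE^{\mathsf T},$$
and both right sides have diagonal entries at most $4r^2s/k$. So the last two terms of $N^*$ have covariances $\preceq3kI$ and coordinate variances $O(s)$. The conclusions about $N^*$ therefore hold for every $c\in\mathcal C$.

It remains to choose $c$ so that $D$ is small. Let $\Gamma=\operatorname{Cov}(TN')$, which depends continuously on $c$. Uniformly in $c$, we have $\Gamma\preceq3kI$ and $\Gamma_{ii}=O(V)$. Hence $\sum_l\Gamma_{il}^2\le3k\Gamma_{ii}$, and
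$$\sum_l|\Gamma_{il}|\le\sqrt{3mk\Gamma_{ii}}=O(kV).$$
For $y\in Q_i$ define
$$L_{yi}=\sum_{l:\,y\in Q_l}\Bigl(\frac{|\Gamma_{il}|}{V}+\frac1s\Bigr).$$
In $\sum_{y\in Q_i}L_{yi}$, the term $l=i$ occurs $k$ times and each other term at most $r$ times. This sum is therefore at most $Ck$, with $C$ depending only on $r$.

Put $\omega_{yi}=\max(0,1-L_{yi}/(2C))$ for $y\in Q_i$, and $\omega_{yi}=0$ otherwise. Each column of $\omega$ has sum at least $k/2$. Normalizing the columns thus defines a continuous map from $\mathcal C$ to itself. By Brouwer's theorem it has a fixed point $c$.

For this $c$, the inequality $c_{yi}>0$ implies $L_{yi}<2C$. In that case $y$ lies in at most $2Cs$ queries, and $\sum_{l:\,y\in Q_l}|\Gamma_{il}|\le2CV$. Consequently
$$\operatorname{Var}D_y=\sum_{i,l}c_{yi}c_{yl}\Gamma_{il}\le\frac4{k^2}\cdot2Cs\cdot2CV .\qquad∎$$

Now fix allowed queries $Q_1,\dots,Q_m$ with plausible answers. Elements in no query may be ignored, so we assume $n\le tk$. By (A), $|\theta_i|\le k/10+2$.

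For $j\ge1$ let $\ell_j=K^{j+1}$, so that $\ell_1=\Lambda$. Let $J$ be the largest index with $\ell_J\le k/10$. Then $1\le J\le4/\varepsilon$. A *$j$-window* is an interval of length $\ell_j$ with integer endpoints that contains an answer. By (B), it contains at most $K^{j-1}k$ answers.

For a window $W$, let $A_W$ be the incidence matrix of the queries with row $i$ set to zero whenever $\theta_i\notin W$. Define symmetric convex subsets of $\mathbb R^m$ by
$$Z_j=\Bigl\{\frac1{2(J+1)k}\sum_{j\text{-windows }W}A_W\alpha^W:\ \alpha^W\in[-1,1]^n\Bigr\},$$
$$B_0=[-\Lambda,\Lambda]^m,\qquad B_j=B_{j-1}+Z_j\quad(1\le j\le J).$$
Let $\|\cdot\|_j$ be the norm whose unit ball is $B_j$.

We use three standard consequences of symmetrization and the contraction principle [6, Chapters 4 and 6]. They hold for any norm on $\mathbb R^m$, with dual norm $\|\cdot\|^*$. The $\tau_y$ are independent uniform signs and the $g_y$ are independent standard Gaussians, both independent of everything else.

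(F1) For fixed vectors $b_y$ and independent centered $\zeta_y\in[-2,2]$,
$$\mathbb E\Bigl\|\sum\zeta_yb_y\Bigr\|\le6\,\mathbb E\Bigl\|\sum g_yb_y\Bigr\| .$$

(F2) For independent bounded random vectors $b_y$,
$$\mathbb E\Bigl\|\sum(b_y-\mathbb Eb_y)\Bigr\|\le2\,\mathbb E\Bigl\|\sum\tau_yb_y\Bigr\| .$$

(F3) For independent bounded random vectors $b_y$,
$$\mathbb E\sup_{\|w\|^*\le1}\sum_y\bigl(\mathbb E|\langle w,b_y\rangle|-|\langle w,b_y\rangle|\bigr)\le4\,\mathbb E\Bigl\|\sum\tau_yb_y\Bigr\| .$$

**LEMMA 2.** *Let $0\le j\le J$. Let $b_y\in[-1,1]^m$ be fixed vectors with $b_y(i)=0$ for $y\notin Q_i$, and with $\sum_yb_y(i)^2\le10\ell_{j+1}$ for every $i$. If $\zeta_y\in[-2,2]$ are independent and centered, then*
$$\mathbb E\Bigl\|\sum_y\zeta_yb_y\Bigr\|_j=O\Bigl(\sqrt{(\log k)/K}\Bigr)=o(1).$$

PROOF. By (F1), it suffices to consider $N=\sum g_yb_y$. Its covariance $G$ has diagonal entries at most $k$ and off-diagonal entries of absolute value at most $r$. If $j=0$, each coordinate of $N$ has standard deviation $O(\Lambda/K)$, and the usual bound on a maximum of Gaussians suffices.

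Suppose $j\ge1$, and fix a shift $a\in\{0,\dots,\ell_j-1\}$. For each $h=1,\dots,j$, cut the real line at $a+\ell_h\mathbb Z$. These partitions are nested, and no answer is a cut point.

Starting with remainder $N$, take $h=j,j-1,\dots,1$ in turn. In each window of the $h$th partition, apply Lemma 1 to the coordinates of the remainder whose answers lie in that window. Use
$$s=K^{h-1},\qquad V=\ell_{h+1}=K^{h+2},$$
and the corresponding principal submatrix of $G$. The vectors $N^*$ form the next remainder.

After scaling by a constant, the hypotheses of Lemma 1 hold in the first round by assumption. They hold in each later round by the conclusions of the preceding one. Since there are at most $J=O(1)$ rounds, all constants remain bounded.

We obtain $N=\sum_WA_WD^W+N^*$, with $\operatorname{Var}N_i^*=O(1)$. For an $h$-window $W$, the coordinates of $D^W$ have standard deviation
$$O\bigl(\sqrt{K^{h-1}K^{h+2}}/k\bigr)=O\bigl(\ell_h/(k\sqrt K)\bigr).$$

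Average this identity over $a$. Each $h$-window occurs for a fraction $1/\ell_h$ of the shifts. In the averaged identity, the coordinates of every $D^W$ therefore have standard deviation $O(1/(k\sqrt K))$, and those of $N^*$ have standard deviation $O(1)$. By the definition of $B_j$,
$$\|N\|_j\le\max\Bigl(2(J+1)k\max_{W,y}|D_y^W|,\ \Lambda^{-1}\max_i|N_i^*|\Bigr).$$
The right side is the largest absolute value of $k^{O(1)}$ centered Gaussians, each of variance $O(1/K)$. The lemma follows. ∎

PROOF OF PROPOSITION 2. *A random start.* Give each element $y$ a uniform *class* in $\{0,\dots,J\}$. Give it also a position $X_y$, uniform on the $k$ consecutive integers centered at $\lfloor k\beta_y\rfloor$. All these choices are independent. The range of $X_y$ includes every integer in $[-k/3,k/3]$, and
$$\Pr(X_y<\theta)=\tfrac12+\theta/k-\beta_y+O(1/k)\qquad(|\theta|\le k/5).\tag{5}$$

An element of class 0 has provisional value $X_y$. An element of class $j\ge1$ has provisional value $X_y-\sigma_y\ell_j/2$, where the sign $\sigma_y$ will be chosen later. All these values are integers.

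Let $S_i$ be the number of elements of $Q_i$ with provisional value below $\theta_i$. Let $\mu_y(i)$ be the contribution of $y$ to $S_i$, averaged over the two signs if $y$ has positive class. Put $v_y^j(i)=1/2$ if $y$ has class $j$, $y\in Q_i$, and $|\theta_i-X_y|<\ell_j/2$. Otherwise put $v_y^j(i)=0$. Then
$$S=\sum_y\mu_y+\sum_{j=1}^J\sum_y\sigma_yv_y^j .\tag{6}$$
Define
$$Z_j'=\Bigl\{\sum_y\alpha_yv_y^j:\ |\alpha_y|\le1\Bigr\}.$$

Call $y\in Q_i$ *private* to $Q_i$ if no other query containing $y$ has its answer within distance $\Lambda/2$ of $\theta_i$. By (B), at least $k/2$ elements are private to each query. Call $y$ *attached* to $Q_i$ if it is private to $Q_i$, has class 0, and satisfies $|X_y-\theta_i|<\Lambda/4$. No element is attached to two queries.

We claim that the following four statements hold together with probability $1-o(1)$.

(i) Every $Q_i$ has at least $\Lambda/(16(J+1))$ attached elements on each side of $\theta_i$.

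(ii) $\sum_yv_y^j(i)^2\le10\ell_j$ for all $i$ and all $1\le j\le J$.

(iii) $\bigl\|\sum_y\mu_y-\frac k2\mathbf 1\bigr\|_J=o(1)$.

(iv) $Z_j\subseteq Z_j'+B_{j-1}$ for all $1\le j\le J$.

The counts in (i) are binomial with mean at least $\Lambda/(8(J+1))$. The number of nonzero terms in (ii) is binomial with mean $\ell_j/(J+1)$. By Chernoff's bound and a union bound, (i) and (ii) fail with probability $e^{-\Omega(\Lambda)}$.

For (iii), equation (5) and condition (A) give $\mathbb E\sum_y\mu_y(i)=k/2+O(1)$. This bias has norm $O(1/\Lambda)$. Also $\sum_y\mu_y(i)^2\le k<10\ell_{J+1}$. So (F2), followed by Lemma 2 applied conditionally on the $\mu_y$, shows that the deviation from the mean has expected norm $o(1)$. Markov's inequality gives (iii).

For (iv), the support function of $Z_j'$ is $w\mapsto\sum_y|\langle w,v_y^j\rangle|$. Given a $j$-window $W$, element $y$ has class $j$ and position at the center of $W$ with probability $1/((J+1)k)$. In that event $v_y^j$ is half of column $y$ of $A_W$. If none of these events occurs, then $v_y^j=0$. Hence the support function of $Z_j$ is the expectation of that of $Z_j'$.

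Furthermore, $\mathbb E\|\sum_y\tau_yv_y^j\|_{j-1}=o(1)$. This follows by applying Lemma 2 conditionally when (ii) holds, and bounding the norm by $k$ when it fails. By (F3) and Markov's inequality, with probability $1-o(1)$ the support function of $Z_j$ is everywhere at most the sum of those of $Z_j'$ and $B_{j-1}$. This is (iv).

*Choosing the signs.* Fix classes and positions satisfying (i)–(iv). We choose the signs class by class, for $j=J,J-1,\dots,1$. Let
$$d_j=\sum_y\mu_y-\tfrac k2\mathbf 1+\sum_{h>j}\sum_y\sigma_yv_y^h .$$
We maintain $\|d_j\|_j=o(1)$, which holds for $j=J$ by (iii).

Suppose it holds for some $j\ge1$. By (iv), $B_j\subseteq Z_j'+2B_{j-1}$. So there are $\alpha_y\in[-1,1]$ with
$$\Bigl\|d_j+\sum_y\alpha_yv_y^j\Bigr\|_{j-1}\le2\|d_j\|_j .$$
Draw the signs of class $j$ independently, with $\mathbb E\sigma_y=\alpha_y$. By (ii) and Lemma 2, the vector $\sum_y(\sigma_y-\alpha_y)v_y^j$ has expected norm $o(1)$ in $\|\cdot\|_{j-1}$. Some choice of signs therefore gives $\|d_{j-1}\|_{j-1}=o(1)$.

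After these $J=O(1)$ steps, (6) gives $S_i=k/2+o(\Lambda)$ for every $i$.

*Making the answers exact.* An element attached to $Q_i$ can be moved anywhere in $(\theta_i-\Lambda/4,\theta_i+\Lambda/4)$ without reaching the answer of any other query containing it. By (i), we can place one such element at $\theta_i$, and move $o(\Lambda)$ others to integers across $\theta_i$, so that exactly $(k-1)/2$ elements of $Q_i$ lie on each side. Do this for every query. Then perturb the integer values slightly to make all values distinct. The resulting database has answers $\theta_1,\dots,\theta_m$.

Finally, no value is determined. An element that is not the median of any query can be perturbed further. The median of $Q_i$ can exchange values with another element attached to $Q_i$. Neither change affects any answer. ∎

The databases of [3] have natural numbers as values, and Theorem 1 holds for these too. The answers in Section 4 are multiples of $1/(t+1)$. All the values above can be taken in $[-k,k]$ and to be multiples of $1/((t+1)(n+2))$. An increasing affine map, fixed before play begins, turns them into natural numbers.

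## 6. CONCLUSIONS

We have determined the exponent of guaranteed compromise by medians under fixed overlap. In a sufficiently large database, sums require order $k$ queries, arbitrary selections require order $k^2$, and true medians require $k^{5/3+o(1)}$. Adaptivity does not change the last exponent. The lower bound concerns a user who must succeed on every database, and it gives no protection against one who is content to succeed with high probability.

Several questions remain. Our two bounds differ by a factor $k^{o(1)}$, and we do not know whether the true order is exactly $k^{5/3}$. For fixed $r\ge2$, we have located the smallest database that can be compromised with certainty only between $(1-o(1))k^2/r$ and $(1+o(1))k^2$ elements. It would also be interesting to know the exponent when $r$ grows as a power of $k$, or when the median is replaced by an order statistic close to the maximum.

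## REFERENCES

1. Barak, B., Dvir, Z., Wigderson, A., and Yehudayoff, A. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *Proc. 43rd ACM Symp. on Theory of Computing*, 2011, 519–528.
2. DeMillo, R. A., Dobkin, D., and Lipton, R. J. Even data bases that lie can be compromised. *IEEE Trans. Software Eng. SE-4*, 1 (1978), 73–75. Also Yale Research Report 67, 1976.
3. Dobkin, D., Jones, A. K., and Lipton, R. J. Secure databases: Protection against user influence. *ACM Trans. Database Syst. 4*, 1 (1979), 97–106.
4. Haemers, W. H. Interlacing eigenvalues and graphs. *Linear Algebra Appl. 226–228* (1995), 593–616.
5. Johnson, S. M. A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory 8* (1962), 203–207.
6. Ledoux, M., and Talagrand, M. *Probability in Banach Spaces.* Springer, Berlin, 1991.
7. Lovett, S., and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput. 44* (2015), 1573–1582.
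8. Reiss, S. P. Medians and database security. In *Foundations of Secure Computation*, Academic Press, New York, 1978.
9. Reiss, S. P. Security in databases: A combinatorial study. *J. ACM 26*, 1 (1979), 45–57.
10. Talagrand, M. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc. 108* (1990), 363–369.
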